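\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}

\newtheorem{thme}{Theorem}
\newtheorem{lem}[thme]{Lemma}
\newtheorem{prop}[thme]{Proposition}
\newtheorem{req}[thme]{Remark}
\newtheorem{assumption}{A}
\newtheorem*{bdg}{Burkholder--Davis--Gundy--Kunita inequality}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mn}{\mathscr{M}_n}
\newcommand{\Dn}{\mathscr{D}_n}
\newcommand{\Rn}{\mathscr{R}_n}
\newcommand{\F}{\mathscr{F}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\sgn}{sgn}

\title{A second-moment proof of the oracle inequalities\\
for the coefficients of a diffusion with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
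A stationary jump diffusion, with diffusion coefficient $\sigma$ and jump
coefficient $\xi$, is sampled $n$ times with a small step $\Delta$. Schmisser
(2013) obtained oracle inequalities for penalized least-squares estimators of
$\sigma^2+\xi^2$ and of $\sigma^2$. We give a short proof of both. It rests on
a recursion for a quadratic form and on variance computations, and uses no
coupling, no Talagrand inequality and no Fourier analysis. The exponential
tail condition on the Lévy measure and the polynomial decay of $\Delta$ are
not needed, and the remainder $\ln^3(n)/(n\Delta)$ of the first inequality
becomes $\ln(n)/(n\Delta)$.
\end{abstract}

\renewcommand{\abstractname}{Résumé}
\begin{abstract}
Nous donnons une preuve courte des inégalités d'oracle de Schmisser (2013)
pour l'estimation de $\sigma^2+\xi^2$ et de $\sigma^2$. Elle repose sur une
récurrence et sur des calculs de variance, et ne demande aucun moment
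exponentiel à la mesure de Lévy.
\end{abstract}

\section{Introduction}

Let $(X_t)_{t\ge0}$ be a stationary solution of
\begin{equation}\label{eq:sde}
dX_t=b(X_{t^-})\,dt+\sigma(X_{t^-})\,dW_t+\xi(X_{t^-})\,dL_t .
\end{equation}
Here $W$ is a Brownian motion,
$L_t=\int_0^t\int z\,(\mu(ds,dz)-\nu(dz)ds)$ for a Poisson measure $\mu$ with
intensity $\nu(dz)ds$, and $X_0$, $W$, $\mu$ are independent. From the values
$X_\Delta,\dots,X_{(n+1)\Delta}$, one wishes to recover $g=\sigma^2+\xi^2$ and
$\sigma^2$ on a compact set $A$.

For continuous diffusions, \citet{cgr} regress the squared increments on nested
linear spaces and select the dimension with a penalty. \citet{sch13} extends
this method to \eqref{eq:sde}. Her main result is an oracle inequality for $g$,
with a companion for $\sigma^2$ (Theorems 5 and 10; we always refer to the
arXiv version). Her proof makes blocks of observations independent by Berbee's
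lemma and then applies Talagrand's inequality. This requires bounded blocks, so
the jumps are counted scale by scale under an exponential tail condition on
$\nu$. A comparison of norms is imported from \citet{cgr}, and the truncated
increments used for $\sigma^2$ are studied by Fourier analysis. The related
proofs that we know for jump diffusions also go through exponential
concentration: Talagrand's inequality in \citet{adgl}, and Bernstein-type
inequalities in \citet{sch14} and \citet{hm}, who estimate the drift. For
$\beta$-mixing regression, on the other hand, \citet{bcv} showed that
polynomial moments of the noise can suffice for model selection.

We prove both oracle inequalities, for the same estimators, with second
moments. The point is to measure the noise $\varepsilon$ on a space $S_m$ of
dimension $D_m$ by
\[
Q_m=\sup_{t\in S_m}\left\{2\langle\varepsilon,t\rangle_n-\norm{t}_n^2
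-\lambda\norm{t}_{L^2}^2\right\},
\]
keeping the empirical norm $\norm{\cdot}_n$ inside the supremum. Adding the
observations one at a time bounds $nQ_m$ by a term of order $D_m$, plus a real
martingale, minus a sum of squares which controls the variance of that
martingale. Since $Q_m\ge0$, the martingale has to be of order $\sqrt{D_m}$.
This is enough concentration, because nested spaces leave only $O(\ln n)$
dyadic dimensions to examine. Mixing is used once, for a lower bound on
$\norm{\cdot}_n$, which follows from Chebyshev's inequality on $O(\ln n)$
blocks. For $\sigma^2$, we compare the truncated increment with a Gaussian
variable, and then the expectation of $Q_m$ is all that is needed.

Several of these ideas are borrowed. The recursion is the regret bound of
\citet{vovk} and \citet{aw} for online regression, and a close variant is in
\citet{lw}. Deducing martingale bounds from regret bounds is the theme of
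\citet{rs} and, for self-normalized martingales, of \citet{cqrz}. Lower bounds
for empirical Gram matrices under weak assumptions are developed by
\citet{oliveira} and, for mixing data, by \citet{ztpm}. Our majority vote over
blocks is the median-of-means device of \citet{ny}. Cutting the jumps at
$\sqrt\Delta$ is standard, see \citet{jp}, and the concave test function of
Section~\ref{sec:pi} is of the kind used by \citet{eberle}. What we need from
these ideas is proved below. Apart from basic stochastic calculus, we quote
only the moment inequality stated in Section~\ref{sec:model}.

Section~\ref{sec:model} lists the assumptions. Sections~\ref{sec:g} and
\ref{sec:sigma} treat $g$ and $\sigma^2$, and Section~\ref{sec:proofs}
contains the remaining proofs.

\section{Model}\label{sec:model}

The following conditions are contained in Assumptions A1--A3 of \citet{sch13}.

\begin{assumption}\label{A1}
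\begin{enumerate}
\item The coefficients $b,\sigma,\xi$ are Lipschitz, with
$0<\sigma^2(x)\le\sigma_0^2$ and $0<\xi^2(x)\le\xi_0^2$ for all $x$.
\item For some $C>0$, $xb(x)\le-Cx^2$ when $|x|$ is large.
\item $\nu(\{0\})=0$, $\int z^2\nu(dz)=1$, $\int z^8\nu(dz)<\infty$, and
$\int_{-1}^1|z|^\beta\nu(dz)<\infty$ for some $\beta\in[0,2)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
The solution $X$ is stationary, $X_0$ has a locally bounded density $\pi$, and
the $\beta$-mixing coefficients satisfy $\beta_X(t)\le Ce^{-\theta t}$ for some
$C>0$ and $\theta\in(0,1]$.
\end{assumption}

We use $\beta_X$ only through its definition as a total variation distance.
Let $V$ be a function of $(X_u)_{u\le s}$, let $V'$ be a function of
$(X_u)_{u\ge s+t}$, and let $V''$ be a copy of $V'$ independent of $V$. Then
\begin{equation}\label{eq:mix}
\E H(V,V')\le\E H(V,V'')+\beta_X(t)\qquad\text{whenever }0\le H\le1 .
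\end{equation}

\begin{assumption}\label{A3}
The linear spaces $S_0\subset S_1\subset\cdots$ consist of functions vanishing
outside $A$ and have finite dimensions $1\le D_0<D_1<\cdots$. For some
$\phi_1$, all $m$ and all $t\in S_m$,
$\sup_x t^2(x)\le\phi_1D_m\norm{t}_{L^2}^2$.
\end{assumption}

Let $\varphi=(\varphi_1,\dots,\varphi_{D_m})^\top$ be an $L^2$-orthonormal
basis of $S_m$. Applying A\ref{A3} to $t=\sum_j\varphi_j(x)\varphi_j$ gives
\begin{equation}\label{eq:basis}
|\varphi(x)|^2\le\phi_1D_m\qquad\text{for all }x .
\end{equation}
As in \citet{sch13}, the competing models are
\[
\Mn=\{m:\ D_m\le\Dn\},\qquad\text{where }\Dn\le\sqrt{n\Delta}/\ln(n).
\]
Throughout, $n\ge3$, $\Delta\le1$ and $\Mn\neq\emptyset$. In particular
$1\le\Dn\le n\Delta$. We denote by $m^*$ the largest element of $\Mn$. The
constants hidden in $\lesssim$ depend only on the law of $X$, on $A$ and on
the quantities in A\ref{A1}--A\ref{A3}. They do not depend on $n$, $\Delta$,
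$m$ or the penalty.

Let $(\F_t)$ be the filtration generated by $X_0$, $W$ and $\mu$, and let
$\E_x$ refer to the solution of \eqref{eq:sde} started at $x$. For the next
inequality, see \citet[Section 4.4]{applebaum}.

\begin{bdg}
Let $H$ and $K$ be predictable processes bounded by $1$, and $p\ge2$. If
$\int z^2\nu(dz)=1$, then
\[
\E\sup_{s\le t}\left|\int_0^sH_u\,dW_u+\int_0^sK_u\,dL_u\right|^p
\le C_p\left(t^{p/2}+t\int|z|^p\nu(dz)\right).
\]
\end{bdg}

Write $X_t-x=B_t+M_t$, where $B_t=\int_0^tb(X_s)ds$ and $M$ is the martingale
part. For $x\in A$ and $t\le1$, Gronwall's lemma gives
$|X_t-x|\lesssim t+\sup_{s\le t}|M_s|$. Hence:

\begin{prop}\label{prop:mom}
For $x\in A$, $t\le1$ and $p\in\{2,4,8\}$, $\E_x|X_t-x|^p\lesssim t$.
\end{prop}

A lower bound on $\pi$ is assumed in \citet{sch14} and used tacitly in
\citet{sch13}. So as not to add a hypothesis, we derive it in
Section~\ref{sec:pi}. A reader who regards it as part of A\ref{A2} can skip
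that section.

\begin{prop}\label{prop:pi}
There is $\pi_0>0$ such that $\pi\ge\pi_0$ almost everywhere on $A$.
\end{prop}

\section{Estimation of $\sigma^2+\xi^2$}\label{sec:g}

For $u,u'\in\mathbb{R}^n$, put $\langle u,u'\rangle_n=n^{-1}\sum_ku_ku'_k$ and
$\norm{u}_n^2=\langle u,u\rangle_n$. A function $t$ is identified with the
vector $(t(X_{k\Delta}))_{1\le k\le n}$. For a target function $f$, let
$f_A=f\one_A$, and let $f_m$ be the $L^2$-projection of $f_A$ on $S_m$. The
risk of an estimator $\hat f$ of $f$ on $A$ is
$\Rn(\hat f)=\E\norm{\hat f-f_A}_n^2$.

Both estimation problems are regressions of the form
\begin{equation}\label{eq:reg}
U_k\one_A(X_{k\Delta})=f_A(X_{k\Delta})+\varepsilon_k+\rho_k,
\qquad 1\le k\le n .
\end{equation}
The remainder $\rho_k$ is small. The noise $\varepsilon_k$ is
$\F_{(k+1)\Delta}$-measurable and satisfies, for some number $v>0$,
\begin{equation}\label{eq:noise}
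\E(\varepsilon_k\mid\F_{k\Delta})=0,\qquad
\E(\varepsilon_k^2\mid\F_{k\Delta})\le v,\qquad
\E\varepsilon_k^4\le v^2/\Delta .
\end{equation}
For $g$, the responses are $T_{k\Delta}=(X_{(k+1)\Delta}-X_{k\Delta})^2/\Delta$.

\begin{lem}\label{lem:T}
There is a constant $c_0$ such that $U_k=T_{k\Delta}$ satisfies
\eqref{eq:reg} and \eqref{eq:noise} with $f=g$, $v=c_0/\Delta$ and
$\E\rho_k^2\lesssim\Delta$.
\end{lem}

\subsection{Estimation for fixed $m$}\label{sec:fixed}

We argue in the general setting \eqref{eq:reg}--\eqref{eq:noise}, with the
contrast $\gamma_n(t)=\norm{U-t}_n^2$. Put $\lambda=\pi_0/16$,
$d_m=\phi_1D_m/\lambda$ and
\begin{gather*}
\Omega_n=\left\{\forall t\in S_{m^*},\ \lambda\norm{t}_{L^2}^2\le\norm{t}_n^2
\right\},\\
Q_m=\sup_{t\in S_m}\left\{2\langle\varepsilon,t\rangle_n-\norm{t}_n^2
-\lambda\norm{t}_{L^2}^2\right\}.
\end{gather*}
Note that $Q_m$ is nonnegative and nondecreasing in $m$. The next two lemmas
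are the core of the paper.

\begin{lem}\label{lem:Q}
For every $m\in\Mn$,
\[
\E Q_m\le\frac{d_mv}{n}\qquad\text{and}\qquad
\E\left(Q_m-\frac{3d_mv}{n}\right)_+\lesssim\frac vn .
\]
\end{lem}

\begin{lem}\label{lem:omega}
$\P(\Omega_n^c)\lesssim n^{-3}$.
\end{lem}

Fix $m\in\Mn$. Suppose that $\hat f\in S_{m'}$ and
$\gamma_n(\hat f)\le\gamma_n(f_m)+\delta$, where $m'\in\Mn$ and
$\delta\in\mathbb{R}$ may be random. Put $h=\hat f-f_m\in S_{m\vee m'}$ and
$e=f_A-f_m+\rho$. As $h$ vanishes outside $A$, expanding the contrast gives
$\norm{h}_n^2\le2\langle\varepsilon+e,h\rangle_n+\delta$. Since
$2\langle e,h\rangle_n\le\frac12\norm{h}_n^2+2\norm{e}_n^2$, we get
\[
\norm{h}_n^2\le4\langle\varepsilon,h\rangle_n+4\norm{e}_n^2+2\delta .
\]
On $\Omega_n$, the choice $t=h/8$ in $Q_{m\vee m'}$ shows that
$4\langle\varepsilon,h\rangle_n\le\frac12\norm{h}_n^2+16Q_{m\vee m'}$. On
$\Omega_n^c$ we use
$4\langle\varepsilon,h\rangle_n\le\frac12\norm{h}_n^2+8\norm{\varepsilon}_n^2$.
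Thus
\[
\norm{h}_n^2\le8\norm{e}_n^2+16\norm{\varepsilon}_n^2\one_{\Omega_n^c}
+4\left(8Q_{m\vee m'}+\delta\right).
\]
By Cauchy--Schwarz, \eqref{eq:noise} and Lemma~\ref{lem:omega},
$\E(\norm{\varepsilon}_n^2\one_{\Omega_n^c})\lesssim
v\Delta^{-1/2}n^{-3/2}\le v/n$. Also
$\E\norm{f_m-f_A}_n^2\lesssim\norm{f_m-f_A}_{L^2}^2$, because $\pi$ is bounded
on $A$. We conclude that
\begin{equation}\label{eq:master}
\Rn(\hat f)\lesssim\norm{f_m-f_A}_{L^2}^2+\E\norm{\rho}_n^2+\frac vn
+\E\left(8Q_{m\vee m'}+\delta\right)_+ .
\end{equation}
All four theorems below are read off from this inequality.

Take $U_k=T_{k\Delta}$ and let $\hat g_m$ minimize $\gamma_n$ on $S_m$. With
$m'=m$ and $\delta=0$, Lemmas~\ref{lem:T} and \ref{lem:Q} give the first one.

\begin{thme}
Assume A\ref{A1}--A\ref{A3}. For $m\in\Mn$,
\[
\Rn(\hat g_m)\lesssim\norm{g_m-g_A}_{L^2}^2+\frac{D_m}{n\Delta}+\Delta .
\]
\end{thme}

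\subsection{Adaptive estimator}

The selection rule of \citet{sch13} is
\[
\hat m\in\arg\min_{m\in\Mn}\left\{\gamma_n(\hat g_m)+\pen(m)\right\},
\qquad\pen(m)=\kappa\xi_0^4\frac{D_m}{n\Delta}.
\]

\begin{thme}\label{thm:g}
Assume A\ref{A1}--A\ref{A3}, and let
$\kappa\ge\kappa_0:=48\phi_1c_0/(\lambda\xi_0^4)$. Then
\[
\Rn(\hat g_{\hat m})\lesssim\min_{m\in\Mn}
\left\{\norm{g_m-g_A}_{L^2}^2+\pen(m)\right\}+\Delta+\frac{\ln(n)}{n\Delta}.
\]
\end{thme}

This contains Theorem 5 of \citet{sch13}, whose last term is
$\ln^3(n)/(n\Delta)$ and which also requires exponential tails for $\nu$ and
$\Delta^\eta=O(n^{-1})$ for some $\eta>1$.

\section{Estimation of $\sigma^2$}\label{sec:sigma}

Large increments are now discarded, at the threshold chosen by \citet{sch13}:
\[
Y_{k\Delta}=T_{k\Delta}\one_{\{|X_{(k+1)\Delta}-X_{k\Delta}|\le
c_n\sqrt\Delta\}},\qquad c_n=(\sigma_0+\xi_0)\ln(n)+1 .
\]
Let $\zeta_k=(W_{(k+1)\Delta}-W_{k\Delta})/\sqrt\Delta$. We keep only the
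Gaussian part in the noise:
\[
\varepsilon_k=\sigma_A^2(X_{k\Delta})(\zeta_k^2-1),\qquad
\rho_k=\left(Y_{k\Delta}-\sigma^2(X_{k\Delta})\zeta_k^2\right)
\one_A(X_{k\Delta}).
\]
Then \eqref{eq:reg} holds with $U_k=Y_{k\Delta}$ and $f=\sigma^2$. The second
and fourth moments of $\zeta_k^2-1$ are $2$ and $60$, so \eqref{eq:noise} holds
with $v=8\sigma_0^4$.

\begin{lem}\label{lem:Y}
$\E\rho_k^2\lesssim\Delta^{1-\beta/2}\ln^4(n)$.
\end{lem}

\subsection{Estimation for fixed $m$}

Let $\hat\sigma_m^2$ minimize
$\tilde\gamma_n(t)=n^{-1}\sum_k(Y_{k\Delta}-t(X_{k\Delta}))^2
\one_A(X_{k\Delta})$ on $S_m$. The indicator changes the contrast by a quantity
independent of $t$, so \eqref{eq:master} applies. With $m'=m$ and $\delta=0$,
Lemmas~\ref{lem:Q} and \ref{lem:Y} give:

\begin{thme}
Assume A\ref{A1}--A\ref{A3}. For $m\in\Mn$,
\[
\Rn(\hat\sigma_m^2)\lesssim\norm{\sigma_m^2-\sigma_A^2}_{L^2}^2
+\sigma_0^4\frac{D_m}{n}+\Delta^{1-\beta/2}\ln^4(n).
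\]
\end{thme}

\subsection{Adaptive estimator}

Let $\hat m$ minimize $\tilde\gamma_n(\hat\sigma_m^2)+\widetilde{\pen}(m)$ over
$\Mn$.

\begin{thme}\label{thm:sigma}
Assume A\ref{A1}--A\ref{A3}. For every function
$\widetilde{\pen}:\Mn\to[0,\infty)$,
\[
\Rn(\hat\sigma_{\hat m}^2)\lesssim\min_{m\in\Mn}
\left\{\norm{\sigma_m^2-\sigma_A^2}_{L^2}^2+\widetilde{\pen}(m)\right\}
+\Delta^{1-\beta/2}\ln^4(n).
\]
\end{thme}

\begin{req}
This contains Theorem 10 of \citet{sch13}, without its lower bound on $\xi$ or
its condition $\Delta^\eta=O(n^{-1})$. The penalty is printed there as
$\kappa\sigma_0^2/n$, where a multiple of $D_m/n$ is presumably meant. Both
readings are covered. The choice does not matter for this bound because the
variance term of the largest model is already below the remainder.
\end{req}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:g}}

Fix $m\in\Mn$ and apply \eqref{eq:master} with $m'=\hat m$ and
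$\delta=\pen(m)-\pen(\hat m)$. As $\pen(m\vee\hat m)\le\pen(m)+\pen(\hat m)$,
\[
\left(8Q_{m\vee\hat m}+\delta\right)_+\le2\pen(m)
+\max_{l\in\Mn}\left(8Q_l-\pen(l)\right)_+ .
\]
Sort the indices $l\in\Mn$ into the groups $\{2^j\le D_l<2^{j+1}\}$. At most
$1+\log_2\Dn$ groups are nonempty. Let $l_j$ be the largest index of group $j$.
For $l$ in that group, $Q_l\le Q_{l_j}$, and $\kappa\ge\kappa_0$ gives
$\pen(l)\ge48d_lv/n\ge24d_{l_j}v/n$. By Lemma~\ref{lem:Q},
\[
\E\max_{l\in\Mn}\left(8Q_l-\pen(l)\right)_+
\le8\sum_j\E\left(Q_{l_j}-\frac{3d_{l_j}v}{n}\right)_+
\lesssim\frac{v\ln(n)}{n}.
\]
Since $v=c_0/\Delta$ and $\E\norm{\rho}_n^2\lesssim\Delta$, the theorem
follows.\qed

\subsection{Proof of Theorem \ref{thm:sigma}}

Apply \eqref{eq:master} with $m'=\hat m$ and $\delta=\widetilde{\pen}(m)$. By
Lemma~\ref{lem:Q},
\[
\frac vn+\E Q_{m\vee\hat m}\le\frac vn+\E Q_{m^*}\lesssim\frac{\Dn}{n}\le\Delta,
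\]
and Lemma~\ref{lem:Y} bounds $\E\norm{\rho}_n^2$.\qed

\subsection{Proof of Lemma \ref{lem:Q}}

Write $d=d_m$ and $\Phi_k=\varphi(X_{k\Delta})$, where $\varphi$ is an
orthonormal basis of $S_m$. For $0\le k\le n$, define
\begin{gather*}
s_k=\sum_{i=1}^k\varepsilon_i\Phi_i,\qquad
V_k=\lambda nI+\sum_{i=1}^k\Phi_i\Phi_i^\top,\\
\Psi_k=s_k^\top V_k^{-1}s_k
=\max_{u\in\mathbb{R}^{D_m}}\left\{2u^\top s_k-u^\top V_ku\right\}.
\end{gather*}
Then $\Psi_0=0$ and $\Psi_n=nQ_m$. Put $u_k=V_k^{-1}s_{k-1}$ and
$a_k=u_k^\top\Phi_k$. The variable $a_k$ is $\F_{k\Delta}$-measurable and
square integrable. As $u_k^\top V_ku_k=u_k^\top V_{k-1}u_k+a_k^2$,
\[
s_{k-1}^\top V_k^{-1}s_{k-1}=2u_k^\top s_{k-1}-u_k^\top V_ku_k
\le\Psi_{k-1}-a_k^2 .
\]
Moreover $\Phi_k^\top V_k^{-1}\Phi_k\le d/n$ by \eqref{eq:basis}. Inserting
$s_k=s_{k-1}+\varepsilon_k\Phi_k$ in $\Psi_k$, we find
\[
\Psi_k\le\Psi_{k-1}-a_k^2+2a_k\varepsilon_k+\frac dn\,\varepsilon_k^2 .
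\]
Summing over $k$ yields
\begin{equation}\label{eq:key}
nQ_m+\sum_{k=1}^na_k^2\le2N+d\norm{\varepsilon}_n^2,
\qquad\text{where }N=\sum_{k=1}^na_k\varepsilon_k .
\end{equation}

Take expectations in \eqref{eq:key}. Since $\E N=0$, each of the two
nonnegative terms on the left has mean at most $dv$. The first term gives the
first claim. The second gives, by orthogonality of martingale increments,
\[
\E N^2\le v\,\E\sum_{k=1}^na_k^2\le dv^2 .
\]
Next, $\norm{\varepsilon}_n^2\le v+N'$, where
$N'=n^{-1}\sum_k(\varepsilon_k^2-\E(\varepsilon_k^2\mid\F_{k\Delta}))$.
Orthogonality and \eqref{eq:noise} give $\E N'^2\le v^2/(n\Delta)$. We return
to \eqref{eq:key} and use $y-c\le y^2/(4c)$, valid for $c>0$:
\[
nQ_m-3dv\le(2N-dv)+d(N'-v)\le\frac{N^2}{dv}+\frac{dN'^2}{4v}.
\]
The right-hand side is nonnegative, and its mean is at most
$v+dv/(4n\Delta)\lesssim v$, because $D_m\le n\Delta$.\qed

\subsection{Proof of Lemma \ref{lem:omega}}

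We may assume that $n$ is large. Write $D=D_{m^*}$, and define $\Phi_k$ as
above for the space $S_{m^*}$. By Proposition~\ref{prop:pi},
$\Gamma=\E\Phi_1\Phi_1^\top\ge\pi_0I$. Let
$p=\lfloor\theta\ln(n)/16\rfloor$ and $q=\lfloor n/(2p)\rfloor$. Since
$n\Delta\ge D^2\ln^2(n)$,
\[
pq\ge\frac n4,\qquad q\Delta\ge\frac{4D^2\ln(n)}{\theta},\qquad
\beta_X(q\Delta)\lesssim n^{-4}.
\]
For $1\le i\le p$, let $G_i$ be the average of $\Phi_k\Phi_k^\top$ over the
block $2(i-1)q<k\le(2i-1)q$. Call this block \emph{bad} if
$\norm{G_i-\Gamma}_F>\pi_0/2$, where $\norm{\cdot}_F$ is the Frobenius norm.
A block which is not bad has $G_i\ge(\pi_0/2)I$. So if fewer than $p/2$ blocks
are bad, then
\[
\frac1n\sum_{k=1}^n\Phi_k\Phi_k^\top\ge\frac qn\cdot\frac p2\cdot
\frac{\pi_0}{2}\,I\ge\lambda I,
\]
that is, $\Omega_n$ occurs.

The function $(\varphi(x)^\top\varphi(y))^2$ takes its values in
$[0,\phi_1^2D^2]$, and its mean under $\pi\otimes\pi$ is $\norm{\Gamma}_F^2$.
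Hence, by \eqref{eq:mix},
\begin{align*}
\E\norm{G_i-\Gamma}_F^2
&=\frac1{q^2}\sum_{k,l=1}^q
\left(\E(\Phi_k^\top\Phi_l)^2-\norm{\Gamma}_F^2\right)\\
&\le\frac{\phi_1^2D^2}{q^2}\sum_{k,l=1}^q\beta_X(|k-l|\Delta)
\lesssim\frac{D^2}{q\Delta}\lesssim\frac1{\ln(n)}.
\end{align*}
By Chebyshev's inequality, each block is bad with a probability
$\alpha\lesssim1/\ln(n)$, and we may assume $\alpha\le1/2$. The blocks are
separated by times of at least $q\Delta$. By \eqref{eq:mix} and induction on
$r$, any $r$ given blocks are all bad with probability at most
$\alpha^r+2\beta_X(q\Delta)$. There are at most $2^p\le n$ ways to choose
$\lceil p/2\rceil$ blocks, so
\[
\P(\Omega_n^c)\le(4\alpha)^{p/2}+2n\beta_X(q\Delta)\lesssim n^{-3}.
\]
For the first term, we used that $\alpha\lesssim1/\ln(n)$ while $p$ is of order
$\ln(n)$.\qed

\subsection{Proof of Lemma \ref{lem:T}}

Let $T=(X_\Delta-X_0)^2/\Delta$ and $\tau(x)=\E_xT$. Define
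\[
\varepsilon_k=(T_{k\Delta}-\tau(X_{k\Delta}))\one_A(X_{k\Delta}),\qquad
\rho_k=(\tau-g)(X_{k\Delta})\one_A(X_{k\Delta}).
\]
For $x\in A$, Proposition~\ref{prop:mom} gives $\E_xT^2\lesssim\Delta^{-1}$ and
$\E_xT^4\lesssim\Delta^{-3}$. By the Markov property, \eqref{eq:noise} holds
with $v=c_0/\Delta$ for a large enough constant $c_0$.

Recall that $X_\Delta-x=B_\Delta+M_\Delta$. The functions $b$ and $g$ are
Lipschitz, so Proposition~\ref{prop:mom} also gives, uniformly in $x\in A$,
\[
\E_xB_\Delta^2\lesssim\Delta^2,\qquad
\E_xM_\Delta^2=\int_0^\Delta\E_xg(X_s)\,ds=\Delta g(x)+O(\Delta^{3/2}).
\]
By Cauchy--Schwarz, $\E_x|B_\Delta M_\Delta|\lesssim\Delta^{3/2}$. Therefore
$|\tau-g|\lesssim\sqrt\Delta$ on $A$.\qed

\subsection{Proof of Lemma \ref{lem:Y}}

By the Markov property, it is enough to consider the interval $[0,\Delta]$ and
a starting point $x\in A$. Write
\[
\frac{X_\Delta-x}{\sqrt\Delta}=Z+R,\qquad Z=\sigma(x)\zeta_0,\qquad
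Y=(Z+R)^2\one_{\{|Z+R|\le c_n\}} .
\]
There are three cases.
\begin{itemize}
\item If $|Z|\le c_n-1$ and $|R|\le1$, then
$|Y-Z^2|=|R|\,|2Z+R|\le2c_n|R|$.
\item If $|Z|\le c_n-1$ and $|R|>1$, then $Y$ and $Z^2$ lie in $[0,c_n^2]$.
\item If $|Z|>c_n-1$, then $|\zeta_0|>\ln(n)$, and $Y$ and $Z^2$ lie in
$[0,(1+|Z|)^2]$.
\end{itemize}
Consequently
\[
\E_x(Y-Z^2)^2\le4c_n^4\,\E_x(R^2\wedge1)
+\E\left[(1+\sigma_0|\zeta_0|)^4\one_{\{|\zeta_0|>\ln(n)\}}\right].
\]
The Gaussian term is $\lesssim1/n\le\Delta$. So it suffices to show that
$\E_x(R^2\wedge1)\lesssim\Delta^{1-\beta/2}$. Put
\[
\omega=\int(z^2\wedge\Delta)\,\nu(dz)\le\Delta^{1-\beta/2}\int|z|^\beta\nu(dz)
\lesssim\Delta^{1-\beta/2}.
\]
The probability that $L$ has a jump of modulus larger than $\sqrt\Delta$ in
$[0,\Delta]$ is at most $\Delta\,\nu(|z|>\sqrt\Delta)\le\omega$. Outside this
event,
\begin{align*}
\sqrt\Delta\,R&=B_\Delta+\int_0^\Delta(\sigma(X_s)-\sigma(x))\,dW_s\\
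&\quad+\int_0^\Delta\!\!\int_{|z|\le\sqrt\Delta}\xi(X_{s^-})z\,
(\mu(ds,dz)-\nu(dz)ds)
-\int_0^\Delta\xi(X_s)\,ds\int_{|z|>\sqrt\Delta}z\,\nu(dz).
\end{align*}
The first two terms have second moments $\lesssim\Delta^2$, by
Proposition~\ref{prop:mom}. The third has second moment at most
$\xi_0^2\Delta\omega$. By Cauchy--Schwarz and $\int z^2\nu(dz)=1$, the square
of the fourth is at most
$\xi_0^2\Delta^2\nu(|z|>\sqrt\Delta)\le\xi_0^2\Delta\omega$. Hence
$\E_x(R^2\wedge1)\lesssim\Delta+\omega\lesssim\Delta^{1-\beta/2}$.\qed

\subsection{Proof of Proposition \ref{prop:pi}}\label{sec:pi}

We construct a function of $|x-a|$ whose drift along $X$ is negative
everywhere except at its corner $x=a$. In the stationary regime, the time spent
near $a$ has to make up for this.

Let $K$ be a bounded open interval containing $A$. For $u>0$, put
$J(u)=2\int(\xi_0|z|-u)_+\nu(dz)$. This function is nonincreasing and
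$\int_0^\infty J=\xi_0^2$. Let $\ell(u)=C_1(1+J(u))\one_{\{u\le r\}}$. We can
choose $r$ and $C_1$ so that
\begin{equation}\label{eq:drift}
\sgn(x-a)b(x)+J(|x-a|)-\tfrac12\sigma^2(x)\ell(|x-a|)\le-1
\qquad(a\in K,\ x\ne a).
\end{equation}
Indeed, for large $r$, the condition on $xb(x)$ gives \eqref{eq:drift} when
$|x-a|>r$. The other points $x$ lie in a compact set, on which $b$ is bounded
and $\sigma^2$ is bounded away from $0$, so a large $C_1$ takes care of them.

Define $w(u)=\exp(-\int_0^u\ell)$ and $\psi(y)=\int_0^{|y|}w$. As $\ell$ is
integrable, $w$ decreases from $1$ to some $c>0$. In the sense of
distributions, $\psi''=2\delta_0-(\ell w)(|\cdot|)$. Since $\psi(y)$ is a
concave function of $|y|$, for $y\ne0$ and $s\in\mathbb{R}$,
\begin{equation}\label{eq:concave}
\psi(y+s)-\psi(y)-s\psi'(y)\le w(|y|)\left(|y+s|-|y|-s\sgn y\right)
\le2w(|y|)(|s|-|y|)_+ .
\end{equation}

Let $h\ge0$ be smooth with compact support in $K$, and let $F=h*\psi$. Then $F$
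is smooth, and $F'$ and $F''$ are bounded. The generator of $X$ acts on $F$ by
\[
\mathcal{L}F(x)=b(x)F'(x)+\tfrac12\sigma^2(x)F''(x)
+\int\left[F(x+\xi(x)z)-F(x)-\xi(x)zF'(x)\right]\nu(dz).
\]
By \eqref{eq:concave}, the last term is at most $\int h(a)(wJ)(|x-a|)\,da$.
With the formula for $\psi''$ and \eqref{eq:drift}, this gives
\[
\mathcal{L}F(x)\le\sigma^2(x)h(x)-\int h(a)w(|x-a|)\,da
\le\sigma_0^2h(x)-c\int h .
\]
By Itô's formula, $F(X_t)-F(X_0)=\int_0^t\mathcal{L}F(X_s)ds+M_t^F$, where
$\E(M_t^F)^2\le\norm{F'}_\infty^2(\sigma_0^2+\xi_0^2)t$. Therefore
\[
\frac{\sigma_0^2}{t}\int_0^th(X_s)\,ds\ge c\int h
+\frac{F(X_t)-F(X_0)-M_t^F}{t}.
\]
As $t\to\infty$, the last fraction tends to $0$ in probability, because $X$ is
stationary. The left-hand side is nonnegative with mean $\sigma_0^2\int h\pi$.
Hence $\sigma_0^2\int h\pi\ge c\int h$ for every such $h$, and
$\pi\ge c/\sigma_0^2$ almost everywhere on $K$.\qed

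\end{document}
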